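# A short proof of the Gumbel limit for normed empirical moment generating function processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stewart and Robinson showed that, under regularity conditions, the rescaled maximum of a normed empirical moment generating function process has a Gumbel limit. We give a short proof that uses neither a strong approximation of the empirical process nor a limit theorem for Gaussian extremes. We keep their local condition on the correlation function of a truncated process, and a weakened form of their boundary condition. Their mixing, envelope and rate conditions are not needed.

**Keywords:** Empirical moment generating function, Gumbel distribution, Lindeberg's method, normal comparison.

**AMS subject classifications:** 62E20, 60G70.

## 1 Introduction

Let $X_1,\ldots,X_n$ be a random sample from a non-degenerate distribution $F$. Put $K(\theta)=\log\int e^{\theta x}\,dF(x)$, and let $\Theta/2$ be the interval on which $K(2\theta)<\infty$. For $\theta\in\Theta/2$ the function $g_\theta(x)=\exp\{\theta x-K(2\theta)/2\}$ has norm one in $L^2(F)$. Given sets $\Theta_n\subset\Theta/2$, we study

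$$M_n=\sup_{\theta\in\Theta_n}S_n(\theta),\qquad S_n(\theta)=n^{-1/2}\sum_{i=1}^n\left[g_\theta(X_i)-Eg_\theta(X_i)\right].$$

This statistic arises in testing homogeneity against a two-component mixture. For normal $F$ and unrestricted $\theta$, its divergence goes back to Hartigan (1985). Bickel & Chernoff (1993) proved in that case that, for suitable $a_n\to\infty$ and all real $x$,

$$P\{a_n[M_n-a_n]+\log2\pi\le x\}\to\exp\{-e^{-x}\}.\tag{1}$$

Liu *et al.* (2003) treat the related likelihood ratio test for gamma mixtures.

Theorem 4.2 of Stewart & Robinson (2004), hereafter SR, gives (1) for general $F$ under conditions recalled in section 5. We know of no other proof in that generality. SR couple $S_n$ to a Gaussian process using the weighted Hungarian construction of Csörgő *et al.* (1986). They then extend the boundary crossing theory of Hüsler (1990) to sequences of processes. Our proof replaces both steps by using two elementary properties of exponential families.

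First, the cumulant generating function is convex. This makes the relevant correlation function submultiplicative, so its local behaviour forces exponential decay. The Gaussian limit then follows from a direct comparison with independent cosine waves.

Second, the ratios $g_\theta/g_\eta$ are monotone. Together with Doob's inequality, this shows that values of $\theta$ for which the extreme observations matter do not contribute to the maximum. For the other values the summands are small, and Lindeberg's replacement argument applies.

The only results we quote are the normal comparison inequality, the symmetrisation inequality and Doob's $L^2$ inequality. We obtain (1) under a subset of the hypotheses of SR. We do not reprove their coupling, which is no longer needed for (1).

Several devices are borrowed. The truncation at the $1/n$ quantiles and the change of scale are those of SR. Removing the centring by adding an independent normal variable is due to Bickel & Chernoff (1993). Blocking and comparison with a cosine process are classical; see Leadbetter *et al.* (1983, chapters 7 and 8). The combination of Lindeberg's method with a smoothed maximum is taken from Chatterjee (2005), and Chernozhukov *et al.* (2014) develop this kind of approximation for suprema of general empirical processes.

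Section 2 treats Gaussian maxima and section 3 reduces the problem to them. Section 4 contains the main result, from which section 5 deduces the theorem of SR. Section 6 gives an example outside their conditions. The longer proofs are collected in section 7.

## 2 Preliminaries on Gaussian maxima

We usually suppress the index $n$, and limits are taken as $n\to\infty$. We write $\lambda$ for Lebesgue measure and $C$ for constants not depending on $n$. Norms and inner products are those of $L^2(0,1)$, and $W(f)$ is the Wiener integral of $f$.

For each $n$, let $t\mapsto\varphi_t$ be a smooth curve in $L^2(0,1)$, defined on an interval containing $0$, with $\|\varphi_t\|=\|\varphi_t'\|=1$. The process $Y(t)=W(\varphi_t)$ has correlation function $r(s,t)=\langle\varphi_s,\varphi_t\rangle$. We use its absolutely continuous version $W(\varphi_0)+\int_0^tW(\varphi'_s)\,ds$.

Let $I$ be an interval in the domain of the curve, of finite length $L\to\infty$, and put

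$$a=(2\log L)^{1/2},\qquad u(x)=a+(x-\log2\pi)/a .$$

We say that a sequence of random variables $\xi_n$ *has the Gumbel limit* if $P\{\xi_n\le u(x)\}\to\exp\{-e^{-x}\}$ for all $x$. It is *negligible* if $P\{\xi_n>u(x)\}\to0$ for all $x$. Adding $o_p(1/a)$ preserves the Gumbel limit. If $\eta_n$ is negligible, then $\xi_n\vee\eta_n$ has the Gumbel limit exactly when $\xi_n$ does. A sequence of sets is *simple* if each is a union of at most $k$ intervals, for some $k$ not depending on $n$.

**Condition L.** *For every non-zero sequence $h_n\to0$,*

$$\sup_{t,\,t+h_n\in I}h_n^{-2}\left|r(t,t+h_n)-1+h_n^2/2\right|\to0 .$$

**Theorem 2.1.** *Assume condition L, and that*

$$0\le r(s,w)\le r(s,t)\,r(t,w)\qquad(s\le t\le w).\tag{2}$$

1. *There is $c>0$ such that, for large $n$, $r(s,t)\le2e^{-c|s-t|}$ for all $s,t\in I$.*
2. *If $A$ is a simple subset of the domain of the curve and $\lambda(A)=o(L)$, then $\sup_AY$ is negligible.*
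3. *$\sup_IY$ has the Gumbel limit.*

The proof is given in section 7.1.

## 3 Reduction to a Gaussian process

Let $Q=F^{-1}$ and take $X_i=Q(U_i)$, with the $U_i$ independent and uniform on $(0,1)$. Write

$$f_\theta=g_\theta\circ Q,\qquad \nu(f)=n^{-1/2}\sum_{i=1}^n\Big[f(U_i)-\int_0^1f\Big].$$

Then $S_n(\theta)=\nu(f_\theta)$, and each $f_\theta$ is positive and monotone with $\|f_\theta\|=1$. Put

$$J=[1/n,1-1/n],\qquad v(\theta)=\int_Jf_\theta^2,\qquad\kappa(\theta)=\log\int_Je^{\theta Q}.$$

On $J$ the function $Q$ is bounded and, for large $n$, not almost everywhere constant. The unit vectors

$$v(\theta)^{-1/2}f_\theta1_J=\exp\{\theta Q-\kappa(2\theta)/2\}1_J$$

therefore form a smooth curve with speed $\kappa''(2\theta)^{1/2}>0$. From now on $\varphi_t$ denotes this curve, parametrised by its arc length

$$t=\tau(\theta)=\int_0^\theta\kappa''(2\eta)^{1/2}\,d\eta .$$

Whenever $t$ and $\theta$ appear together, they are related in this way.

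This curve always satisfies (2). Indeed $\log r(\tau(\theta),\tau(\eta))=\kappa(\theta+\eta)-\kappa(2\theta)/2-\kappa(2\eta)/2$. So for $\theta\le\zeta\le\eta$ the second inequality in (2) reads

$$\kappa(2\zeta)-\kappa(\theta+\zeta)\le\kappa(\zeta+\eta)-\kappa(\theta+\eta),$$

which holds because $\kappa$ is convex.

Note that $v(0)=1-2/n$. For $2/n\le\varepsilon^2\le1/2$, define the *core* $\mathscr C$ as the largest subinterval of $\Theta/2$ that contains $0$ and on which $1-v\le\varepsilon^2$. The next theorem needs no further assumption on $F$.

**Theorem 3.1.** *There is an absolute constant $C$ such that*

1. $E\sup_{\theta\in\mathscr C}|S_n(\theta)-v(\theta)^{1/2}\nu(\varphi_t)|\le C\varepsilon$;
2. $E\sup_{\theta\in(\Theta/2)\setminus\mathscr C}|S_n(\theta)|\le C\log(1/\varepsilon)$, *if this index set is non-empty.*

*Moreover,*

3. *if $\theta\in(\Theta/2)\setminus\mathscr C$ and $\theta_*$ is the nearer endpoint of $\mathscr C$, then $r(t,\tau(\theta_*))\ge\varepsilon v(\theta)/2$.*

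Put $\mu(t)=\int_0^1\varphi_t$. The Gaussian process with the same covariance as $\nu(\varphi_t)$ is

$$Z(t)=W(\varphi_t-\mu(t))=Y(t)-\mu(t)W(1).$$

**Theorem 3.2.** *Suppose that $L\to\infty$ and $L=O(\log n)$, and take $\varepsilon=\exp\{-a^{1/2}\}$. Let $D\subset\tau(\mathscr C)$ be simple with $\lambda(D)=O(L)$. If $\sup_DZ$ has the Gumbel limit, then so does $\sup_{t\in D}\nu(\varphi_t)$.*

**Remark.** This $\varepsilon$ is smaller than every power of $1/a$, while $\log(1/\varepsilon)=o(a)$. The first property makes the errors on the core harmless. The second makes everything outside the core negligible.

## 4 Main result

Let $T=\tau(\Theta_n)$. Throughout this section, $I\subset T$ is an interval containing $0$, of finite length $L\to\infty$. We first treat the centred Gaussian process.

**Theorem 4.1.** *Assume condition L. If $D\subset T$ is simple and $\lambda(D\,\triangle\,I)=o(L)$, then $\sup_DZ$ has the Gumbel limit.*

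This is proved in section 7.4. Our only other assumption concerns the truncated variance.

**Condition V.** *The set $T\setminus I$ is simple,*

$$\liminf_{n\to\infty}\ \inf_{t\in I}v(\theta)>0,\qquad\text{and}\qquad\int_{T\setminus I}L^{-1/v(\theta)}\,dt\to0 .$$

**Theorem 4.2.** *Under conditions L and V, the limit (1) holds with $a_n=(2\log L)^{1/2}$.*

*Proof.* Since $f_\theta$ is monotone with unit norm, $f_\theta\le n^{1/2}$ on $J$. Hence

$$v(\theta)\le n^{1/2}\int_Jf_\theta\le n^{1/2}r(0,t).$$

On $I$ the left side is bounded away from zero, so Theorem 2.1(1) gives $L=O(\log n)$. Thus $\varepsilon=\exp\{-a^{1/2}\}$ satisfies $2/n\le\varepsilon^2\le1/2$ for large $n$. Use this $\varepsilon$ to define the core, and let $D=T\cap\tau(\mathscr C)$, which is simple.

We check that $\lambda(D\,\triangle\,I)=o(L)$. If $t\in I\setminus D$, the point $t_*=\tau(\theta_*)$ lies between $0$ and $t$, and so belongs to $I$. Theorems 3.1(3) and 2.1(1) give $\varepsilon v(\theta)/2\le2e^{-c|t-t_*|}$. Therefore $\lambda(I\setminus D)=O(a^{1/2})$. On $D$ we have $L^{-1/v}\ge L^{-1-2\varepsilon^2}\ge1/(2L)$ for large $n$, so condition V gives $\lambda(D\setminus I)=o(L)$.

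By Theorems 4.1 and 3.2, $\sup_D\nu(\varphi_t)$ has the Gumbel limit. In particular it is $O_p(a)$. Since $1-\varepsilon^2\le v^{1/2}\le1$ on the core, Theorem 3.1(1) yields

$$\sup_{\theta\in\Theta_n\cap\mathscr C}S_n(\theta)=\sup_{t\in D}\nu(\varphi_t)+O_p(\varepsilon^2a+\varepsilon).$$

The error is $o_p(1/a)$. By Theorem 3.1(2), the supremum of $|S_n|$ outside the core is $O_p(a^{1/2})$, which is negligible. $\square$

## 5 Sufficient conditions: the theorem of Stewart and Robinson

Our $v$, $\tau$, $r$ and $T$ are the $v_n$, $\tau_n$, $r_n$ and $T_n$ of SR, and our $I$ is their $T_{n1}$. Put $b_x(t)=u(x)v(\theta)^{-1/2}$. Their Theorem 4.2 asserts (1), with $a_n=(2\log L)^{1/2}$, when $I\subset T$ is an interval containing $0$ and the following hold.

* **Their condition C.** Condition L holds, and $r(s,t)=o(1/\log|s-t|)$ uniformly on $I$ as $|s-t|\to\infty$.
* **Their condition B(1), for each $x$.** With $\ell=\inf_Ib_x$, we have $\ell\to\infty$, $\sup_Ib_x/\ell\to1$ and $Le^{-\ell^2/2}=O(1)$.
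* **Their condition B(2), for each $x$.** The set $T\setminus I$ splits into a fixed number of intervals. On each of them $b_x$ has a continuous monotone minorant $B$, with $\inf B\to\infty$ and $\int e^{-B^2/2}\to0$.
* **Their envelope and rate conditions.** With $\breve g=\sup_{\Theta_n}g_\theta$ and $\delta_n=n^{-1/2}\log n$, the functions $\breve gF^{1/2}$ on $\{F\le\delta_n\}$ and $\breve g(1-F)^{1/2}$ on $\{F\ge1-\delta_n\}$ are uniformly $O(c_n)$, where $c_n=o(1/a_n)$.

**Theorem 5.1.** *Condition L together with B(1) and B(2) implies (1). In particular, Theorem 4.2 of SR holds.*

*Proof.* Take $x=\log2\pi$, so that $b_x=av^{-1/2}$. Since $0\in I$ and $v(0)\to1$, we have $\sup_Iv\to1$. Thus B(1) gives $L\to\infty$ and $\inf_Iv\to1$. Also $e^{-b_x^2/2}=L^{-1/v}$, so B(2) gives the rest of condition V. Now apply Theorem 4.2. $\square$

## 6 Example

This section is not needed for the theorems above. Let $F$ be the gamma distribution with shape $\alpha$ and unit scale, and let $\Theta_n=(-\infty,1/2)$ be unrestricted. SR observe that their envelope condition fails here. We show that (1) nevertheless holds, with $a_n^2=2\log\{(\log n)/(2\alpha^{1/2})\}$.

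Write $b=1-2\theta$, $q_-=Q(1/n)$ and $q_+=Q(1-1/n)$. Then $q_+\sim\log n$ and $\log q_-\sim-\alpha^{-1}\log n$. Let $\sigma^2$ be the variance of $X_1$ conditional on $bq_-\le X_1\le bq_+$. By scaling,

$$v=P\{bq_-\le X_1\le bq_+\},\qquad|dt|=\tfrac12\sigma\,|d\log b|,\qquad\sigma^2\le\alpha/v .$$

Let $I$ correspond to $R/q_+\le b\le1/(Rq_-)$, where $R=\log\log n$. On $I$ the conditioning interval contains $[1/R,R]$. So $v\to1$, and each conditional moment tends to the unconditional one, uniformly on $I$. In particular $L\sim(\log n)/(2\alpha^{1/2})$.

Put $\xi=[Q-\kappa'(2\theta)]\kappa''(2\theta)^{-1/2}$ and $m_3=\int\xi^3\varphi_t^2$. Differentiation gives $\varphi_t'=\xi\varphi_t$ and $\varphi_t''=(\xi^2-m_3\xi-2)\varphi_t$. The conditional kurtosis is bounded on $I$, hence so is $\|\varphi_t''\|$. Therefore $2-2r(t,t+h)=\|\varphi_{t+h}-\varphi_t\|^2=h^2+O(|h|^3)$, which gives condition L.

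For $L\ge e^{3/2}$ we have $L^{-1/v}\le v^{3/2}/L$. Also $v\le C\min\{1,(bq_+)^\alpha,(bq_-)^{-1}\}$. The integral in condition V is thus at most $CL^{-1}\int v\,db/b$, taken over the $b$ not corresponding to $I$. This is $O(L^{-1}\log R)\to0$.

Theorem 4.2 now applies. Replacing $L$ by an asymptotically equivalent sequence changes $a$ by only $o(1/a)$.

## 7 Proofs

### 7.1 Proof of Theorem 2.1

We use the normal comparison inequality in the following form (Leadbetter *et al.*, 1983, Theorem 4.2.1). Let $\xi$ and $\eta$ be Gaussian vectors with standard normal components and correlation matrices $\Lambda^\xi$ and $\Lambda^\eta$. Suppose that $|\Lambda^\xi_{ij}|\vee|\Lambda^\eta_{ij}|\le\rho<1$ whenever $\Lambda^\xi_{ij}>\Lambda^\eta_{ij}$. Then

$$P\{\max_i\xi_i\le u\}-P\{\max_i\eta_i\le u\}\le\frac{e^{-u^2/(1+\rho)}}{2\pi(1-\rho^2)^{1/2}}\sum_{i<j}(\Lambda^\xi_{ij}-\Lambda^\eta_{ij})^+.\tag{3}$$

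When the sum vanishes, this is Slepian's lemma.

Fix $x$, and write $u=u(x)$ and $p=e^{-u^2/2}/(2\pi)$. Then $Lp\to e^{-x}$, and the standard normal tail satisfies $\bar\Phi(u)=o(p)$. Below, $(R,\chi)$ denotes the polar coordinates of a standard normal vector in the plane. Thus $\chi$ is uniform and independent of $R$, and $P\{R>u\}=2\pi p$.

The following lemma is Rice's classical bound.

**Lemma 7.1.** *For $u>0$ and any interval $A$, $P\{\sup_AY>u\}\le\bar\Phi(u)+p\lambda(A)$.*

*Proof.* For $s<t$, the angle $\gamma$ between $\varphi_s$ and $\varphi_t$ is at most the arc length $t-s$. The pair $(Y(s),Y(t))$ is distributed as $(R\cos\chi,R\cos(\chi-\gamma))$. The event $Y(s)\le u<Y(t)$ requires $R>u$. Given $R$, it confines $\chi$ to the difference between an arc and its rotation through $\gamma$, a set of length at most $\gamma$. Hence

$$P\{Y(s)\le u<Y(t)\}\le p(t-s).$$

If $Y$ exceeds $u$ on a finite subset of $A$, then either it does so at the first point or this event occurs for two consecutive points. Add these probabilities, and let the finite set increase to a dense subset of $A$. $\square$

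**Parts 1 and 2.** Part 2 is immediate from Lemma 7.1. For part 1, fix $0<\omega<1$. There is $h\in(0,1)$ such that, for large $n$,

$$r(s,t)\le1-\omega^2(s-t)^2/2\le\cos\omega(s-t)\qquad(s,t\in I,\ |s-t|\le h).\tag{4}$$

Otherwise we could choose differences $h_n\to0$ violating condition L along a subsequence. Iterating (2) gives $r(s,t)\le(\cos\omega h)^{\lfloor|s-t|/h\rfloor}$ on $I$. Since $1/2<\cos\omega h<1$, part 1 follows.

**Part 3, lower bound.** Divide $I$ into $\lceil L\rceil$ intervals of length at most $1$. Since $r\ge0$, we may compare $Y$ with independent copies of itself on these intervals. Slepian's lemma, applied on finite sets and extended by continuity, and Lemma 7.1 give

$$P\{\sup_IY\le u\}\ge[1-p-\bar\Phi(u)]^{\lceil L\rceil}\to\exp\{-e^{-x}\}.$$

**Part 3, upper bound.** Keep $\omega$ and $h$ as in (4). Take $\lfloor L/h\rfloor$ consecutive intervals of length $h$ in $I$, and let $B_j$ be the closed middle part, of length $\omega h$, of the $j$th. In each $B_j$ place $\lceil u^2\rceil+1$ equally spaced points, including the endpoints. On this grid define

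$$\eta(t)=R_j\cos(\omega t-\chi_j),\qquad t\in B_j,$$

where the $(R_j,\chi_j)$ are independent copies of $(R,\chi)$.

If $\chi_j\in\omega B_j$ modulo $2\pi$ and $R_j>u/\cos(u^{-2})$, then $\eta$ exceeds $u$ at a grid point of $B_j$. This event has probability $[1+o(1)]\omega^2hp$, the same for every $j$. Hence

$$\limsup P\{\max\eta\le u\}\le\exp\{-\omega^2e^{-x}\}.$$

Now apply (3), with $\xi$ the restriction of $Y$ to the grid. Within a block, $\eta$ has correlation $\cos\omega(s-t)$, so by (4) such pairs contribute nothing. For points $s<t$ in different blocks, $\eta$ has correlation zero. These points are at least $d=(1-\omega)h$ apart, so (2) and (4) give

$$r(s,t)\le r(s,s+d)\le\rho,\qquad\rho=\cos\omega d<1 .$$

By part 1, the sum of $r$ over all pairs of grid points is $O(Lu^4)$. The right side of (3) is therefore $O(u^4L^{1-2/(1+\rho)})$, which tends to zero. Thus $\limsup P\{\sup_IY\le u\}\le\exp\{-\omega^2e^{-x}\}$, and we let $\omega\uparrow1$. $\square$

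### 7.2 Proof of Theorem 3.1

**Lemma 7.2.** *For $f\in L^2(0,1)$ we have $E\sup_\ell|\nu(f\ell)|\le4\|f\|$, where $\ell$ ranges over the non-decreasing functions from $(0,1)$ to $[0,1]$.*

*Proof.* Since $\ell=\int_0^11\{\ell>z\}\,dz$, it suffices to consider indicators of intervals with right endpoint $1$. Let $\sigma_i$ be independent random signs. The symmetrisation inequality (van der Vaart & Wellner, 1996, Lemma 2.3.1) bounds the expectation by

$$2n^{-1/2}E\sup_\ell\Big|\sum_i\sigma_if(U_i)\ell(U_i)\Big|.$$

Condition on the $U_i$ and arrange them in decreasing order. The supremum is then the largest absolute partial sum of independent centred variables. By Doob's inequality, its conditional second moment is at most $4\sum_if(U_i)^2$. $\square$

**Part 1.** A non-negative monotone function $f$ on an interval $(y_0,y_1)$ satisfies

$$f(y)^2\min(y-y_0,\,y_1-y)\le\int_{y_0}^{y_1}f^2.\tag{5}$$

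Let $G$ be zero on $J$. Off $J$, let $G(y)$ be the reciprocal square root of the distance from $y$ to $\{0,1/n,1-1/n,1\}$, so that $\int G=4(2/n)^{1/2}$. Applying (5) to the two components of $J^c$ gives $f_\theta1_{J^c}\le[1-v(\theta)]^{1/2}G$. Hence, for all $\theta\in\Theta/2$,

$$|S_n(\theta)-\nu(f_\theta1_J)|\le[1-v(\theta)]^{1/2}\Big\{n^{-1/2}\sum_iG(U_i)+n^{1/2}\int G\Big\}.\tag{6}$$

The expression in braces has mean $8\sqrt2$. Since $f_\theta1_J=v(\theta)^{1/2}\varphi_t$, part 1 follows.

**Parts 2 and 3.** By symmetry, consider only those $\theta\in\Theta/2$ lying to the right of the core. The function $v$ is continuous on $\Theta/2$. So if there are such $\theta$, the right endpoint $\theta_*\ge0$ of the core satisfies $1-v(\theta_*)=\varepsilon^2$.

Put $f=f_{\theta_*}$ and $H(y)=\int_y^1f^2$. As $f$ is non-decreasing, at least half of $\int_{J^c}f^2=\varepsilon^2$ comes from the right-hand component. Hence $H\ge\varepsilon^2/2$ on $J$. For $\theta>\theta_*$ the ratio $\ell_\theta=f_\theta/f$ is non-decreasing, so

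$$\ell_\theta(y)^2H(y)\le\int_y^1f_\theta^2\le1.\tag{7}$$

In particular $\ell_\theta\le2/\varepsilon$ on $J$, and

$$v(\theta)=\int_J\ell_\theta\,f\,f_\theta\le(2/\varepsilon)\,r(t,\tau(\theta_*)).$$

This is part 3.

Next partition $J$ into the sets $J_i=\{y\in J:4^{-i}<H(y)\le4^{1-i}\}$, $i\ge1$. At most $C\log(1/\varepsilon)$ of these are non-empty. We have $\|f1_{J_i}\|\le2^{1-i}$, and $\ell_\theta\le2^i$ on $J_i$ by (7). Lemma 7.2, applied to $f1_{J_i}$ with $\ell=\min(1,2^{-i}\ell_\theta)$, gives

$$E\sup_{\theta>\theta_*}|\nu(f_\theta1_{J_i})|\le8 .$$

Summing over $i$ and using (6) proves part 2. $\square$

### 7.3 Proof of Theorem 3.2

**Passing to a grid.** Divide $D$ into $N=O(L^3)$ intervals of length at most $L^{-2}$, and choose a point $t_j$ in each. Let $\xi(t)$ be either $\nu(\varphi_t)$ or $Z(t)$. In both cases $\xi$ is absolutely continuous and $E\xi'(t)^2\le\|\varphi_t'\|^2=1$. By the Cauchy–Schwarz inequality,

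$$0\le\sup_D\xi-\max_j\xi(t_j)\le L^{-1}\Big(\int_D\xi'(t)^2\,dt\Big)^{1/2}=O_p(L^{-1/2}).$$

This is $o_p(1/a)$, so it is enough to compare the two maxima over the grid.

**Third moments.** Let $V_i=(\varphi_{t_j}(U_i)-\mu(t_j))_{j\le N}$, and let the $V_i^*$ be independent copies of $(Z(t_j))_{j\le N}$, independent of the sample. These vectors are centred and have the same covariance matrix. Write $|\cdot|$ for the maximum norm.

For $\theta$ in the core, monotonicity and $\int_{J^c}f_\theta^2\le\varepsilon^2$ give $f_\theta\le\varepsilon n^{1/2}$ on $J$. Combining this with (5) on $(0,1)$ and with $v\ge1/2$, we get

$$\varphi_t(y)\le\sqrt2\,\min\left\{\varepsilon n^{1/2},\ [\min(y,1-y)]^{-1/2}\right\}\qquad(t\in D).$$

Since $\int_0^\infty\min(z,y^{-1/2})^3\,dy=3z$, it follows that $E|V_1|^3\le C\varepsilon n^{1/2}$. Bounding a maximum by a sum gives $E|V_1^*|^3\le CN$.

**Replacement.** Put $\beta=a^5$ and $\delta=a^{-2}$. Fix a smooth $\psi$ with $1_{(-\infty,0]}\le\psi\le1_{(-\infty,1]}$. For $u=u(x)$ and $z\in\mathbb R^N$, define

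$$m(z)=\beta^{-1}\log\sum_je^{\beta z_j},\qquad\Psi(z)=\psi\big([m(z)-u]/\delta\big).$$

For large $n$ we have $0\le m(z)-\max_jz_j\le\beta^{-1}\log N\le\delta$, and so

$$1\{\max_jz_j\le u-\delta\}\le\Psi(z)\le1\{\max_jz_j\le u+\delta\}.\tag{8}$$

The $k$th derivative of $s\mapsto m(z+sw)$ is $\beta^{k-1}$ times the $k$th cumulant of a distribution supported on the coordinates of $w$. For $k\le3$ it is thus at most $C\beta^{k-1}|w|^k$ in absolute value. By the chain rule, the third derivative of $s\mapsto\Psi(z+sw)$ is bounded by

$$C(\delta^{-3}+\beta\delta^{-2}+\beta^2\delta^{-1})|w|^3\le Ca^{12}|w|^3 .$$

Replace the $V_i$ by the $V_i^*$ one at a time, expanding $\Psi$ about the sum of the other $n-1$ terms. The terms of order at most two have equal expectations. Therefore

$$\Big|E\Psi\Big(n^{-1/2}\sum_iV_i\Big)-E\Psi\Big(n^{-1/2}\sum_iV_i^*\Big)\Big|\le Ca^{12}\left(\varepsilon+Nn^{-1/2}\right).$$

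This tends to zero, because $\varepsilon=\exp\{-a^{1/2}\}$ and $L=O(\log n)$.

Since $\delta=o(1/a)$, (8) and the hypothesis show that the second expectation tends to $\exp\{-e^{-x}\}$. So does the first. This holds for every $x$, and (8) now gives the Gumbel limit for $\max_j\nu(\varphi_{t_j})$. $\square$

### 7.4 Proof of Theorem 4.1

Let $I_0=(I\cap D)\setminus[-a,a]$. Both $I\setminus I_0$ and $D\setminus I_0$ are simple and have measure $o(L)$. By parts 2 and 3 of Theorem 2.1, $\sup_{I_0}Y$ has the Gumbel limit.

Since $\varphi_0\ge1$ on $J$, we have $0\le\mu(t)\le r(0,t)$. By Theorem 2.1(1),

$$\sup_{I_0}|Y-Z|\le2e^{-ca}|W(1)|=o_p(1/a),$$

so $\sup_{I_0}Z$ also has the Gumbel limit.

Finally, $W(1)$ is independent of $Z$, because $\varphi_t-\mu(t)$ is orthogonal to the constants. On the event $\{W(1)\ge0\}$ we have $Y\ge Z$. Hence, by Theorem 2.1(2),

$$P\Big\{\sup_{D\setminus I_0}Z>u(x)\Big\}\le2P\Big\{\sup_{D\setminus I_0}Y>u(x)\Big\}\to0.\qquad\square$$
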